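\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,bm,booktabs}
\usepackage[square]{natbib}
\usepackage[plain]{algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\Reg}{\mathfrak R}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ones}{\bm 1}
\newcommand{\one}[1]{\mathbb I(#1)}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\gap}{\operatorname{gap}}
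\newcommand{\reg}{\operatorname{reg}}
\newcommand{\info}{\operatorname{info}}
\newcommand{\KL}{\operatorname{KL}}
\let\epsilon\varepsilon

\title{\Large\textsc{Near-Optimal Regret in Locally Observable Partial Monitoring}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case regret of non-degenerate locally observable partial monitoring games with $k$ actions and at most $m$ signals per action, up to a factor polylogarithmic in $k$.
Over $n$ rounds, exploration by optimisation has regret $O(m\sqrt{kn}\log^4 k)$, where the previous bound was $O(mk^{3/2}\sqrt{n\log k})$, and there are games in which every policy has regret $\Omega(m\sqrt{kn})$.
For games with $d$ outcomes, the factor $\sqrt k$ in the upper bound can be replaced by $\min\{\sqrt k,d\}$.
\end{abstract}

\section{Introduction}

Partial monitoring models sequential decisions in which the learner's observation need not be its loss.
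A finite game consists of a loss matrix $\cL\in[0,1]^{k\times d}$ and a signal matrix $\Phi\in\Sigma^{k\times d}$, both given to the learner.
Here $k\ge2$, the alphabet $\Sigma$ is finite, and each row of $\Phi$ contains at most $m$ different symbols.
Write $[k]=\{1,\dots,k\}$.
Before play begins, an adversary fixes outcomes $x_1,\dots,x_n\in[d]$.
In round $t$ the learner picks $A_t\in[k]$ and sees $\Phi_{A_tx_t}$, while the loss $\cL_{A_tx_t}$ stays hidden.
The regret and the minimax regret are
\[
\Reg_n=\max_{a\in[k]}\sum_{t=1}^n(\cL_{A_tx_t}-\cL_{ax_t})
\qquad\text{and}\qquad
\Reg_n^*=\inf_{\text{policies}}\ \max_{x_1,\dots,x_n}\E[\Reg_n]\,.
\]
\citet{LS20} introduced an efficient algorithm, exploration by optimisation, and proved that its expected regret in non-degenerate locally observable games is at most $2mk^{3/2}\sqrt{3n\log k}$.
Our main result is that the same algorithm, with a different learning rate, satisfies
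\begin{equation}\label{eq:main}
\E[\Reg_n]\le C\,m\min\{\sqrt k,d\}\,\sqrt n\,\log^4(2k)\,,
\end{equation}
where $C$ is a universal constant.
We also construct games in this class with $\Reg_n^*\ge(m-1)\sqrt{kn}/32$ for all $n\ge m^2k/16$.
Hence the worst-case regret in terms of $k$, $m$ and $n$ is $m\sqrt{kn}$ up to logarithms of $k$.
In particular, these games depend on the number of actions in essentially the same way as bandits.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
& \textbf{Earlier work} & \textbf{This paper}\\
\midrule
Upper bound & $O(mk^{3/2}\sqrt{n\log k})$ & $O(m\min\{\sqrt k,d\}\sqrt n\log^4k)$\\
Lower bound & $\Omega(\max\{\sqrt k,m\}\sqrt n)$ & $\Omega(m\sqrt{kn})$\\
\bottomrule
\end{tabular}
\caption{Worst-case regret in non-degenerate locally observable games. In the lower bounds the number of outcomes is unrestricted.}
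\end{table}

\paragraph{Related work}
The framework originates with \citet{Rus99}.
A series of papers showed that the minimax regret of a finite game is zero or of order $n^{1/2}$, $n^{2/3}$ or $n$, with the rate $n^{1/2}$ belonging to the non-trivial locally observable games \citep{CLS06,FR12,BFPRS14,LS19a,LS19b}.
The early bounds for these games contain constants that can be arbitrarily large for fixed $k$ and $d$.
For non-degenerate games, \citet{LS19b} removed those constants by a non-constructive argument that introduced the factor $k^{3/2}$, and \citet{LS20} obtained the same order with an efficient algorithm.
To our knowledge that is still the best bound for the whole class.
The factor $mk^{3/2}$ reappears in the best-of-both-worlds analysis of \citet{TIH23}, while the bounds for linear partial monitoring involve game-dependent alignment constants \citep{KLK23,DEC25}.

A bound with leading term $O(m\sqrt{kn\log k})$ was known for the smaller class of point-locally observable games, in which any two Pareto optimal actions that can be optimal together can be compared directly \citep{Bar13,LS19a}.
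The known lower bounds come from bandits \citep{ACFS95} and from a game of \citet{LS19a} whose regret is linear in the number of signals.
\citet{LS20} speculated that the worst case over games with $d$ outcomes is $\Theta(d\sqrt{kn})$.
Since $m\le d$, Eq.~\eqref{eq:main} proves the upper half of this speculation up to logarithms.
It also shows that the lower half fails when $k$ is much larger than $d^2$.

\paragraph{Approach}
By duality it suffices to bound an information ratio in the sense of \citet{RV16}.
Local observability only lets the learner compare neighbouring actions, so other comparisons must be chained along paths, and the errors accumulate.
The losses incurred in this way depend on the path, and most of our work goes into choosing it.

We follow the optimal action as the outcome distribution moves along a segment, after shifting the segment slightly.
The steps of the resulting path determine the Hessian of a concave function of the shift.
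We add a smooth penalty to this function and minimise the sum, so that the second-order optimality condition bounds the Hessian.
With a suitable penalty, the errors along the path add in quadrature, up to logarithmic factors.

Paths of this kind are the shadow vertex paths of linear programming \citep{GS55}, where random objectives have been used to make them short \citep{BR13,DH16}.
Controlling curvature by touching with a smooth function is standard in nonsmooth analysis \citep{BP87,Jen88}.
The new ingredients are the curvature bound in Lemma~\ref{lem:curv} and the inequality that it yields for partial monitoring (Lemma~\ref{lem:segment}).

\section{Notation and concepts}

Inequalities, absolute values and exponentials of vectors are taken coordinatewise.
The all-ones vector is $\ones$, the standard basis vectors are $e_i$, and $\preceq$ is the positive semidefinite order.
We write $u\lesssim v$ if $u\le Cv$ for a universal constant $C$.
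Throughout,
\[
\Lambda=\log(2k)>1\qquad\text{and}\qquad K=\min\{k,d^2\}\,.
\]

\paragraph{Partial monitoring}
Let $\cP\subset\R^k$ and $\cD\subset\R^d$ be the sets of distributions over actions and outcomes, and let $\ell_a\in[0,1]^d$ be row $a$ of $\cL$.
For $y\in\R^d$ define
\[
V(y)=\min_{a\in[k]}\ip{\ell_a,y}\,,\qquad
\gap(a,y)=\ip{\ell_a,y}-V(y)\,,\qquad
\norm y_\cL=\max_{a\in[k]}|\ip{\ell_a,y}|\,.
\]
Action $a$ is \emph{optimal at} $y$ if $\gap(a,y)=0$.
The function $V$ is concave and $1$-Lipschitz for the seminorm $\norm\cdot_\cL$, and $\norm y_\cL\le\norm y_1$.

\paragraph{Neighbours and observability}
The cell of $a$ is $C_a=\{\nu\in\cD:\gap(a,\nu)=0\}$.
An action is \emph{Pareto optimal} if its cell has dimension $d-1$, and $\Pi$ is the set of such actions.
A game is \emph{non-degenerate} if all other cells are empty.
Actions $a,b\in\Pi$ are \emph{neighbours} if $C_a\cap C_b$ has dimension $d-2$.
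A non-degenerate game is \emph{locally observable} if for each pair of neighbours $a,b$ there are functions $w,w':\Sigma\to\R$ with
\begin{equation}\label{eq:local}
\cL_{ax}-\cL_{bx}=w(\Phi_{ax})+w'(\Phi_{bx})\qquad\text{for all }x\in[d]\,.
\end{equation}
We work with the same class of games as the main theorem of \citet{LS20}.

\begin{assumption}\label{ass:game}
The game is non-degenerate and locally observable, and the rows of $\cL$ are distinct.
\end{assumption}

\paragraph{Visibility}
The extent to which action $a$ sees a change $\phi\in\R^d$ in the outcome distribution is measured by
\[
\delta_a(\phi)=\sum_{\sigma\in\Sigma}\Big|\sum_{x:\Phi_{ax}=\sigma}\phi_x\Big|\,.
\]
For $\nu,\nu'\in\cD$, the quantity $\delta_a(\nu'-\nu)$ is the $\ell_1$ distance between the two laws of the signal of $a$.
The next lemma says that a change which two neighbours can hardly see acts on their loss difference like a change of small total mass.
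It is a dual form of the bipartite graph argument of \citet{LS19a,LS20}.
The additional conclusion $|\psi|\le|\phi|$ will be essential.

\begin{lemma}\label{lem:flow}
For neighbours $a,b$ and $\phi\in\R^d$ there exists $\psi\in\R^d$ such that
\[
|\psi|\le|\phi|\,,\qquad
\norm\psi_1\le m(\delta_a(\phi)+\delta_b(\phi))\,,\qquad
\ip{\ell_a-\ell_b,\psi}=\ip{\ell_a-\ell_b,\phi}\,.
\]
\end{lemma}

\begin{proof}
Form a bipartite multigraph with the signals of $a$ on the left and the signals of $b$ on the right.
Each outcome $x$ is an edge from $\Phi_{ax}$ to $\Phi_{bx}$ carrying flow $\phi_x$, where a negative value means flow in the opposite direction.
The absolute net outflows of the vertices sum to $\delta_a(\phi)+\delta_b(\phi)$.
Decompose the flow into cycles and simple paths from sources to sinks, all following the direction of the flow, and let $\psi$ be the sum of the paths.
Then $|\psi|\le|\phi|$.
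The paths have total weight $(\delta_a(\phi)+\delta_b(\phi))/2$ and each has fewer than $2m$ edges, which bounds $\norm\psi_1$.
Finally, $\psi$ and $\phi$ have the same net outflow at every vertex, so the equality follows from Eq.~\eqref{eq:local}.
\end{proof}

\section{Exploration by optimisation}

We recall the algorithm of \citet{LS20}.
It runs exponential weights on $\Pi$ and solves a convex program in each round to choose a sampling distribution and a loss estimator.

\paragraph{Optimisation problem}
Fix $\eta>0$ and $q\in\cP$, and put $\Psi_q(z)=\ip{q,\exp(-z)+z-\ones}$.
For $p\in\cP$ with positive entries, $G:[k]\times\Sigma\to\R^k$, $c\in\Pi$ and $x\in[d]$, let
\[
F_q(p,G;c,x)=\sum_{a=1}^k\left[p_a(\cL_{ax}-\cL_{cx})-\ip{q-e_c,G(a,\Phi_{ax})}
+\frac{p_a}\eta\Psi_q\Big(\frac{\eta G(a,\Phi_{ax})}{p_a}\Big)\right].
\]
This is convex in $(p,G)$. Define
\begin{equation}\label{eq:opt}
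\opt_q(\eta)=\inf_{p,G}\ \max_{c\in\Pi,\,x\in[d]}\frac{F_q(p,G;c,x)}\eta
\qquad\text{and}\qquad
\opt_*(\eta)=\sup_{q\in\cP}\opt_q(\eta)\,.
\end{equation}

\begin{algorithm}[h]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
\setlength{\parskip}{0.15cm}
\textbf{input:} learning rate $\eta>0$ and tolerance $\epsilon\in(0,1]$

\textbf{for} $t=1,\dots,n$:

\quad Let $Q_t\in\cP$ have $Q_{ta}\propto\one{a\in\Pi}\exp(-\eta\sum_{s<t}\hat y_{sa})$

\quad Find an $\epsilon$-optimal solution $(P_t,G_t)$ of the problem defining $\opt_{Q_t}(\eta)$

\quad Draw $A_t\sim P_t$ and set $\hat y_t=G_t(A_t,\Phi_{A_tx_t})/P_{tA_t}$
\end{minipage}}
\caption{Exploration by optimisation \citep{LS20}}\label{alg:exo}
\end{algorithm}

For every $c\in\Pi$, exponential weights satisfies
\[
\sum_{t=1}^n\ip{Q_t-e_c,\hat y_t}\le\frac{\log k}\eta+\frac1\eta\sum_{t=1}^n\Psi_{Q_t}(\eta\hat y_t)\,.
\]
Take $c\in\Pi$ to be optimal in hindsight. Then taking expectations gives the guarantee of \citet{LS20}:
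\begin{equation}\label{eq:exo}
\E[\Reg_n]\le\frac{\log k}\eta+\sum_{t=1}^n\E[F_{Q_t}(P_t,G_t;c,x_t)]
\le\frac{\log k}\eta+\eta n(\opt_*(\eta)+\epsilon)\,.
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:game}, for every $n\ge1$, Algorithm~\ref{alg:exo} with $\eta=1/(m\Lambda^3\sqrt{Kn})$ satisfies
\[
\E[\Reg_n]\lesssim m\min\{\sqrt k,d\}\,\sqrt n\,\log^4(2k)\,.
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:main} below shows that $\opt_*(\eta)\lesssim m^2K\Lambda^7$. Substitute this into Eq.~\eqref{eq:exo}.
\end{proof}

\paragraph{Duality}
A \emph{prior} is a distribution on $\Pi\times[d]$.
We describe it by its marginal $\rho$ on $\Pi$ and the conditional laws $\nu_c\in\cD$ of the outcome, and write $\nu=\sum_c\rho_c\nu_c$.
Sums over $c$ run over the support of $\rho$.
Given a prior and $p\in\cP$, let
\[
\reg(p)=\sum_ap_a\ip{\ell_a,\nu}-\sum_c\rho_c\ip{\ell_c,\nu_c}
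\qquad\text{and}\qquad
\info(p)=\sum_c\rho_c\sum_ap_a\delta_a(\nu_c-\nu)^2\,.
\]
The following reduction is a version of a result of \citet{LG21}; see also \citet{FRSS22} and \citet{XZ23}.

\begin{lemma}\label{lem:dual}
Suppose that for every prior there is a $p\in\cP$ with $\reg(p)\le\beta\sqrt{\info(p)}$.
Then $\opt_*(\eta)\le\beta^2/2$ for all $\eta>0$.
\end{lemma}

\begin{proof}
The priors form a compact convex set.
By Sion's minimax theorem, $\eta\opt_q(\eta)$ is the supremum over priors of $\inf_{p,G}\E[F_q(p,G;A^*,X)]$, where $(A^*,X)$ is drawn from the prior.
With $z_{a\sigma}=\eta G(a,\sigma)/p_a$,
\[
\E[F_q(p,G;A^*,X)]=\reg(p)+\frac1\eta\sum_{a,\sigma}p_a\,\mathbb P(\Phi_{aX}=\sigma)
\Big(\ip{\rho^{a\sigma},z_{a\sigma}}+\ip{q,\exp(-z_{a\sigma})}-1\Big),
\]
where $\rho^{a\sigma}$ is the law of $A^*$ given $\Phi_{aX}=\sigma$.
The infimum of the last bracket over $z_{a\sigma}$ is $-\KL(\rho^{a\sigma},q)$, where $\KL$ is the relative entropy.
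Averaging $\KL(\rho^{a\sigma},q)$ over the signal gives $\KL(\rho,q)$ plus the mutual information between $A^*$ and $\Phi_{aX}$.
By Pinsker's inequality this is at least $\frac12\sum_c\rho_c\delta_a(\nu_c-\nu)^2$.
So the infimum over $G$ is at most $\reg(p)-\info(p)/(2\eta)$.
This expression is continuous in $p$, so zero entries may be allowed.
For the $p$ in the hypothesis it is at most $\eta\beta^2/2$.
\end{proof}

\section{A bound from in-trees}

Before the main argument, we show that the water transfer distribution of \citet[Appendix~B]{LS20} is already better than its original analysis indicates.
This saves a factor of $\sqrt k$ and has a small constant.

\begin{proposition}\label{prop:tree}
Under Assumption~\ref{ass:game}, $\opt_*(\eta)\le2m^2k^2$ for all $\eta>0$.
Consequently $\Reg_n^*\le2mk\sqrt{2n\log k}$.
\end{proposition}

\begin{proof}
Fix a prior.
\citet{LS19b,LS20} show that there is a rooted tree on $\Pi$ whose edges join neighbours and along which $\ip{\ell_a,\nu}$ does not increase towards the root $o$.
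Let $T_c$ be the set of actions on the path from $c$ to $o$, including both ends, and let $p_a=\sum_c\rho_c\one{a\in T_c}/|T_c|$.
Then $\sum_ap_a\ip{\ell_a,\nu}\le\sum_c\rho_c\ip{\ell_c,\nu}$.
Using $\sum_c\rho_c(\nu_c-\nu)=0$, then Lemma~\ref{lem:flow} on each edge, and then Cauchy--Schwarz,
\begin{align*}
\reg(p)&\le\sum_c\rho_c\ip{\ell_o-\ell_c,\nu_c-\nu}
\le2m\sum_c\rho_c\sum_{a\in T_c}\delta_a(\nu_c-\nu)\\
&\le2m\Bigg(\info(p)\sum_{a:p_a>0}\frac{\sum_c\rho_c\one{a\in T_c}}{p_a}\Bigg)^{1/2}.
\end{align*}
Each fraction is at most $k$ because $|T_c|\le k$.
Hence Lemma~\ref{lem:dual} applies with $\beta=2mk$.
The regret bound follows by optimising $\eta$ in Eq.~\eqref{eq:exo} and letting $\epsilon\to0$.
\end{proof}

\section{Locally observable games}

This section proves the bound used in Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:main}
Under Assumption~\ref{ass:game}, $\opt_*(\eta)\lesssim m^2K\Lambda^7$ for all $\eta>0$.
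\end{proposition}

Chaining Lemma~\ref{lem:flow} along a path bounds the change in a loss difference by $2m\sum_a\delta_a(\phi)$.
The next lemma replaces this sum by a Euclidean norm, and uses only actions that are nearly optimal somewhere on a segment.
Its proof is in Section~\ref{sec:paths}.

\begin{lemma}\label{lem:segment}
Let $y,\phi\in\R^d$ satisfy $y\ge3|\phi|$.
Let $a_-$ be optimal at $y-\phi$ and $a_+$ be optimal at $y+\phi$, and put $w=\ip{\ell_{a_-}-\ell_{a_+},\phi}\ge0$.
Then there is a set $\cA$ of at most $8d$ actions such that:
\begin{enumerate}
\item[(a)] For every $a\in\cA$ there is an $s\in[-2,2]$ with $\gap(a,y+s\phi)\le w$.
\item[(b)] $w^2\lesssim m^2\Lambda^5\sum_{a\in\cA}\delta_a(\phi)^2$.
\end{enumerate}
\end{lemma}

We combine the lemma with inverse gap weighting \citep{AL99,FR20}, which was paired with optimal design by \citet{FKQR21} and applied to contextual partial monitoring by \citet{BQJZ26}.

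\begin{proof}[Proof of Proposition~\ref{prop:main}]
Fix a prior and an action $o$ that is optimal at $\nu$. Define
\[
\Delta_a=\gap(a,\nu)\,,\qquad r_c=\gap(o,\nu_c)\,,\qquad
\bar r=\sum_c\rho_cr_c=V(\nu)-\sum_c\rho_cV(\nu_c)\,.
\]
Every $p\in\cP$ satisfies $\reg(p)\le\bar r+\sum_ap_a\Delta_a$.
We verify the hypothesis of Lemma~\ref{lem:dual} with $\beta^2\lesssim m^2K\Lambda^7$.
If $\bar r=0$, then $p=e_o$ suffices, so assume that $\bar r>0$.

\medskip\noindent\emph{Step 1: The sampling distribution.}
Let $\omega_a=\bar r/(\bar r+\Delta_a)$.
By Lemma~\ref{lem:design} in the appendix there is a $\pi\in\cP$ such that, for all $\phi\in\R^d$ and all sets $\cA$ of at most $8d$ actions,
\begin{equation}\label{eq:design}
\sum_{a\in\cA}\omega_a\delta_a(\phi)^2\le8K\sum_{a=1}^k\pi_a\omega_a\delta_a(\phi)^2\,.
\end{equation}
When $K=k$, this is simply the uniform distribution.
Let $p$ put mass $\pi_a\omega_a$ on each action $a$ and all remaining mass on $o$.
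Since $\omega_a\Delta_a\le\bar r$ and $\Delta_o=0$,
\begin{equation}\label{eq:p}
\reg(p)\le2\bar r
\qquad\text{and}\qquad
\info(p)\ge\sum_c\rho_cI_c\,,\quad\text{where }I_c=\sum_a\pi_a\omega_a\delta_a(\nu_c-\nu)^2\,.
\end{equation}

\medskip\noindent\emph{Step 2: Cutting a chord into segments.}
Fix $c$ with $\rho_c>0$, and let $\phi=\nu_c-\nu$ and $\nu(t)=\nu+t\phi$.
The point $\nu(-\rho_c)=\rho_c\nu+\sum_{c'\ne c}\rho_{c'}\nu_{c'}$ belongs to $\cD$, so $\nu(t)\in\cD$ for all $t\in[-\rho_c,1]$.
Convexity of $\gap(o,\cdot)$ also gives
\begin{equation}\label{eq:back}
\gap(o,\nu(-\rho_c))\le\bar r\,.
\end{equation}
Starting from $t_0=0$, define
\[
u_i=t_i+\rho_c\,,\qquad v_i=1-t_i\,,\qquad\tau_i=\tfrac14\min\{u_i,v_i\}\,,\qquad t_{i+1}=t_i+2\tau_i\,.
\]
As long as $u_i\le v_i$ we have $u_{i+1}=3u_i/2$, and afterwards $v_{i+1}=v_i/2$.
Since $u_i\le2$ and $v_i\le1$, it follows that $t_i\to1$ and
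\begin{equation}\label{eq:sums}
\sum_{i\ge0}v_i\lesssim\log(e/\rho_c)\,,\qquad\sum_{i\ge0}\sqrt{u_iv_i}\lesssim1\,.
\end{equation}
In both phases $v_{i+1}\ge v_i/2$. Also $\tau_i\le u_iv_i/2$, because $\max\{u_i,v_i\}\ge1/2$.

Let $b_i$ be optimal at $\nu(t_i)$, with $b_0=o$, and put $z_i=\ip{\ell_{b_i}-\ell_{b_{i+1}},\phi}\ge0$.
Optimality of $b_i$ and $b_{i+1}$ gives
\[
v_{i+1}z_i\le\ip{\ell_{b_i}-\ell_{b_{i+1}},\nu_c}\le v_iz_i\,.
\]
The middle terms are non-negative and sum to $r_c$, since $\ip{\ell_{b_i},\nu_c}\to V(\nu_c)$.
In particular $z_i\le2r_c/v_i$. Therefore
\begin{equation}\label{eq:z}
r_c\le\sum_{i\ge0}v_iz_i\qquad\text{and}\qquad\tau_iz_i\le u_ir_c\,.
\end{equation}
Apply Lemma~\ref{lem:segment} with centre $\nu(t_i+\tau_i)$, direction $\tau_i\phi$ and actions $b_i,b_{i+1}$, so that $w=\tau_iz_i$.
Its hypothesis holds because $t_i-2\tau_i$ and $t_i+4\tau_i$ lie in $[-\rho_c,1]$.
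Dividing part (b) by $\tau_i^2$, we obtain a set $\cA_i$ of at most $8d$ actions with
\begin{equation}\label{eq:zi}
z_i^2\lesssim m^2\Lambda^5\sum_{a\in\cA_i}\delta_a(\phi)^2\,.
\end{equation}

\medskip\noindent\emph{Step 3: The actions in $\cA_i$ have small gaps.}
Let $a\in\cA_i$ and consider the affine function $f(t)=\ip{\ell_a-\ell_o,\nu(t)}$.
It satisfies $f(0)=\Delta_a$ and $f(1)\ge-r_c$, and $f(-\rho_c)\ge-\bar r$ by Eq.~\eqref{eq:back}.
By Lemma~\ref{lem:segment}(a) and Eq.~\eqref{eq:z}, there is a $t\in[t_i-\tau_i,t_i+3\tau_i]$ with $f(t)\le u_ir_c$.

If $t\ge0$, then $(1-t)\Delta_a\le(t+u_i)r_c$, where $t\le2u_i$ and $1-t\ge v_i/4$.
If $t<0$, then $s=-t/\rho_c\le1/4$ and $(1-s)\Delta_a\le s\bar r+u_ir_c$.
In either case
\begin{equation}\label{eq:cheap}
\Delta_a\le\bar r+\frac{12u_ir_c}{v_i}\,,\qquad\text{and so}\qquad
\frac1{\omega_a}\le2+\frac{12u_ir_c}{v_i\bar r}\,.
\end{equation}

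\medskip\noindent\emph{Step 4: Summing.}
Eqs.~\eqref{eq:design}, \eqref{eq:zi} and \eqref{eq:cheap} show that
$z_i^2\lesssim m^2K\Lambda^5I_c\,(1+u_ir_c/(v_i\bar r))$.
By Eqs.~\eqref{eq:sums} and \eqref{eq:z},
\[
r_c\lesssim m\sqrt{K\Lambda^5I_c}\,\Big(\log(e/\rho_c)+\sqrt{r_c/\bar r}\Big)\,.
\]
The function $u\mapsto\log^2(eu)$ is concave on $[1,\infty)$, so $\sum_c\rho_c\log^2(e/\rho_c)\le\log^2(ek)\lesssim\Lambda^2$.
Also $\sum_c\rho_cr_c/\bar r=1$.
Averaging over $c$ and using Cauchy--Schwarz gives $\bar r^2\lesssim m^2K\Lambda^7\sum_c\rho_cI_c$.
Eq.~\eqref{eq:p} and Lemma~\ref{lem:dual} complete the proof.
\end{proof}

\section{Perturbed paths}\label{sec:paths}

Two lemmas are needed to prove Lemma~\ref{lem:segment}.
The first relates the path of optimal actions along a segment to a Hessian.

\begin{lemma}\label{lem:path}
Fix $y,\phi\in\R^d$ and let $U(g)=\frac14\int_{-2}^2V(y+g+s\phi)\,ds$.
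There is a finite union $\cN$ of affine hyperplanes such that the following hold for $g\notin\cN$.
\begin{enumerate}
\item[(a)] As $s$ increases from $-2$ to $2$, the optimal action at $y+g+s\phi$ is unique except at finitely many interior points, and runs through distinct actions $a_0,\dots,a_N$.
The vectors $h_i=\ell_{a_{i-1}}-\ell_{a_i}$ satisfy $\ip{h_i,\phi}>0$.
\item[(b)] $U$ is quadratic near $g$, with $\displaystyle-\nabla^2U(g)=\frac14\sum_{i=1}^N\frac{h_ih_i^\top}{\ip{h_i,\phi}}$.
\item[(c)] If the segment lies in $(0,\infty)^d$, then $a_{i-1}$ and $a_i$ are neighbours for all $i\in[N]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the hyperplanes $(\ell_a-\ell_b)^\perp$ for $a\ne b$.
Exclude those $g$ for which an endpoint of the segment lies on one of them, or the segment meets the intersection of two different ones.
Such an intersection has codimension two, so the excluded points lie in a finite union $\cN$ of affine hyperplanes.
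For $g\notin\cN$ the segment crosses the hyperplanes transversally and one at a time, in an order that is locally constant in $g$.
When the optimal action changes from $a_{i-1}$ to $a_i$, the sign of $\ip{h_i,y+g+s\phi}$ changes from negative to positive.
Hence $\ip{\ell_{a_i},\phi}$ is strictly decreasing in $i$, which proves (a).

The $i$th change occurs at $s_i=-\ip{h_i,y+g}/\ip{h_i,\phi}$. With $s_0=-2$ and $s_{N+1}=2$,
\[
\nabla U(g)=\frac14\sum_{i=0}^N(s_{i+1}-s_i)\ell_{a_i}
=\frac{\ell_{a_0}+\ell_{a_N}}2+\frac14\sum_{i=1}^Ns_ih_i\,.
\]
Differentiating again gives (b).

For (c), take a ball around $y+g+s_i\phi$ that lies in $(0,\infty)^d$ and meets only one of the hyperplanes.
Then $a_{i-1}$ is optimal on one half of the ball and $a_i$ on the other.
Optimality is invariant under positive scaling.
After normalising onto $\cD$, both cells therefore have dimension $d-1$ and their intersection has dimension $d-2$.
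\end{proof}

The second lemma finds a small shift $g$ at which the Hessian is controlled.
The shift must be small in two senses.
It should change the losses only slightly, and it must keep the segment in the positive orthant, since Lemma~\ref{lem:path}(c) applies only there.

\begin{lemma}\label{lem:curv}
Let $U:\R^d\to\R$ be concave and $1$-Lipschitz for $\norm\cdot_\cL$.
Suppose that outside a closed null set $\cN$ it is twice continuously differentiable, with a Hessian that takes finitely many values.
Then for any $\mu\in(0,\infty)^d$ and $\gamma>0$ there is a $g\notin\cN$ with $|g|<\mu$ and $\norm g_\cL\le\gamma$ that has the following property.
For any family of at most $k$ pairs $(v_i,\psi_i)\in\R^d\times\R^d$ with
$\sum_iv_iv_i^\top\preceq-\nabla^2U(g)$ and $|\psi_i|\le\mu$ for all $i$,
\[
\sum_i\ip{v_i,\psi_i}^2\le\gamma+\frac{C\Lambda^5}\gamma\sum_i\norm{\psi_i}_1^2\,,
\]
where $C$ is a universal constant.
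\end{lemma}

The proof is given in Appendix~\ref{app:curv}. Note that the bound does not depend on $d$.

\begin{proof}[Proof of Lemma~\ref{lem:segment}]
If $w=0$, take $\cA=\emptyset$. Otherwise set
\[
\gamma=w/80\,,\qquad y'=y+(\gamma/d)\ones\,,\qquad\mu=|\phi|+(\gamma/d)\ones\,.
\]
Let $U$ be the function in Lemma~\ref{lem:path} for $y'$ and $\phi$.
It inherits concavity and the Lipschitz property from $V$, and there are only finitely many possible paths, so Lemma~\ref{lem:curv} applies.
Let $g$ be the point it provides, let $a_0,\dots,a_N$ be the corresponding path, and let $H=-\nabla^2U(g)$.
For $|s|\le2$ we have $y'+g+s\phi\ge\mu+g>0$, so consecutive actions on the path are neighbours.

Since $\norm{y'+g-y}_\cL\le2\gamma$, the shift changes each loss difference by at most $4\gamma$.
Thus $\gap(a_i,y+s\phi)\le4\gamma\le w$ whenever $a_i$ is optimal at $y'+g+s\phi$, and (a) holds for every subset of the path.
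Moreover,
\[
\ip{\ell_{a_N}-\ell_{a_+},y+2\phi}\le4\gamma
\qquad\text{and}\qquad
\ip{\ell_{a_N}-\ell_{a_+},y+\phi}\ge0\,,
\]
so $\ip{\ell_{a_N}-\ell_{a_+},\phi}\le4\gamma$.
By symmetry $\ip{\ell_{a_-}-\ell_{a_0},\phi}\le4\gamma$.
Lemma~\ref{lem:path}(b) now gives
\[
\phi^\top H\phi=\tfrac14\ip{\ell_{a_0}-\ell_{a_N},\phi}\ge\tfrac14(w-8\gamma)=18\gamma\,.
\]

By spectral sparsification (Lemma~\ref{lem:bss}), there are a set $\cI\subseteq[N]$ with $|\cI|\le4d$ and scalar multiples $v_i$ of $h_i$ such that $H/9\preceq\sum_{i\in\cI}v_iv_i^\top\preceq H$.
Let $\cA=\bigcup_{i\in\cI}\{a_{i-1},a_i\}$.
Let $\psi_i$ be given by Lemma~\ref{lem:flow} for $a_{i-1}$, $a_i$ and $\phi$.
Then $|\psi_i|\le\mu$ and $\ip{v_i,\psi_i}=\ip{v_i,\phi}$.
Since $|\cI|\le N<k$, Lemma~\ref{lem:curv} yields
\[
2\gamma\le\frac{\phi^\top H\phi}9\le\sum_{i\in\cI}\ip{v_i,\psi_i}^2
\le\gamma+\frac{C\Lambda^5}\gamma\sum_{i\in\cI}\norm{\psi_i}_1^2
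\le\gamma+\frac{4Cm^2\Lambda^5}\gamma\sum_{a\in\cA}\delta_a(\phi)^2\,.
\]
The last step uses that each action belongs to at most two edges of the path.
Rearranging proves (b).
\end{proof}

\section{Lower bound}

The hard instance is a bandit in which a hidden offset is added to the observed reward.
It combines the $k$ alternatives of \citet{ACFS95} with an effect identified by \citet{LS19a}: when there are $m$ signals, a change in loss can be of order $m$ times the change in the signal distribution.

\begin{theorem}\label{thm:lower}
For all $k,m\ge2$ there is a game satisfying Assumption~\ref{ass:game}, with $k$ actions, $m$ signals and $d=m+k(m-1)$ outcomes, such that
\[
\Reg_n^*\ge\frac{(m-1)\sqrt{kn}}{32}\qquad\text{for all }n\ge m^2k/16\,.
\]
\end{theorem}

\begin{proof}
The outcomes are the pairs $(i,0)$ with $i\in[m]$ and the pairs $(i,b)$ with $i\in[m-1]$ and $b\in[k]$. Define
\[
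\cL_{a,(i,b)}=1-\one{a=b}\qquad\text{and}\qquad\Phi_{a,(i,b)}=i+\one{a=b}\in[m]\,.
\]
Action $a$ is uniquely optimal for the outcome $(1,a)$.
Hence all actions are Pareto optimal and the rows of $\cL$ are distinct.
The game is locally observable because $\cL_{ax}-\cL_{bx}=\Phi_{bx}-\Phi_{ax}$ for all $a$, $b$ and $x$.

Let $f_i=\frac1{2m}+\frac14\one{i\in\{1,m\}}$ and $\xi=\frac18\sqrt{k/n}\le\frac1{2m}$.
Let $\nu_0$ give mass $f_i$ to $(i,0)$.
For $c\in[k]$, obtain $\nu_c$ from $\nu_0$ by moving mass $\xi$ from $(i,0)$ to $(i,c)$ for every $i\in[m-1]$.
Under $\nu_c$, action $c$ is better than every other action by $(m-1)\xi$.
Under $\nu_0$ the signal of every action has law $f$.
Under $\nu_c$ the same is true except for action $c$, whose signal has law $f'=f-\xi e_1+\xi e_m$.
Bounding the relative entropy by the $\chi^2$ divergence,
\[
\KL(f,f')\le\frac{\xi^2}{f_1-\xi}+\frac{\xi^2}{f_m+\xi}\le8\xi^2\,.
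\]
Fix a policy, let $T_c$ count the plays of $c$, and let $\E_c$ refer to outcomes drawn independently from $\nu_c$.
Choose $c$ with $\E_0[T_c]\le n/k$.
By the chain rule, the relative entropy between the laws of the history under $\nu_0$ and $\nu_c$ is at most $8\xi^2n/k=1/8$.
Pinsker's inequality gives $\E_c[T_c]\le n/k+n/4\le3n/4$.
Therefore $\E_c[\Reg_n]\ge(m-1)\xi n/4=(m-1)\sqrt{kn}/32$, and some fixed outcome sequence has at least this expected regret.
\end{proof}

\section{Discussion}

Theorems~\ref{thm:main} and~\ref{thm:lower} show that exploration by optimisation is optimal up to logarithms of $k$, in the worst case over non-degenerate locally observable games with given $k$ and $m$.
The perturbed paths appear only in the analysis, and the learner solves the same convex program as before.

\paragraph{Logarithms and constants}
A factor of $\log^4(2k)$ separates the upper and lower bounds, and we do not know whether any of it is necessary.
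The universal constant in Theorem~\ref{thm:main} is large, so Proposition~\ref{prop:tree} is the more useful statement for moderate $k$.

\paragraph{The number of outcomes}
Theorem~\ref{thm:main} gives $\Reg_n^*\lesssim d\min\{\sqrt k,d\}\sqrt n\log^4(2k)$.
For any fixed $\alpha>0$, this is $o(d\sqrt{kn})$ as $k\to\infty$ with $k\ge d^{2+\alpha}$.
So the rate $\Theta(d\sqrt{kn})$ suggested by \citet{LS20} cannot hold for all $k$ and $d$.
Our lower bound uses about $mk$ outcomes, and the exact worst case in terms of $k$ and $d$ remains open.

\paragraph{Degenerate games}
The proof uses observability only in Lemma~\ref{lem:flow}, which needs each loss difference between neighbours to be estimated from the signals of two actions.
Degenerate games may require more than two, and our results do not cover them.

\appendix

\section{The curvature bound}\label{app:curv}

Here we prove Lemma~\ref{lem:curv}.
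The shift is a sum of about $\log k$ components, and each component pays two penalties.
The first penalty limits the effect on the losses and has a Hessian with bounded diagonal.
The second limits each coordinate and has a diagonal Hessian.
Several components are needed because a coordinate may be used by anywhere between one and $k$ of the vectors $\psi_i$.
Component $j$ handles the case where this number is about $2^j$.

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
Set
\[
J=\lceil\log_2k\rceil\le2\Lambda\,,\qquad\lambda=4J\Lambda\,,\qquad
\theta=\frac\gamma{5J\lambda^2}\,,\qquad\theta_j=2^{-j}\theta\quad(j\in[J])\,,
\]
and define the smooth convex functions
\[
S_j(g)=\theta_j\log\Bigg(\frac1k\sum_{a=1}^k\cosh\Big(\frac{2\ip{\ell_a,g}}{\theta_j}\Big)\Bigg),
\qquad
R(g)=\frac1{4k^2\lambda}\sum_{x=1}^d\mu_x\cosh\Big(\frac{\lambda g_x}{\mu_x}\Big).
\]
The gradient $\nabla S_j(g)$ and the matrix $\theta_j\nabla^2S_j(g)$ are the mean and covariance of a distribution on the vectors $\pm2\ell_a$.
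Together with convexity, $S_j(0)=0$ and $\cosh t\ge e^{|t|}/2$, this gives
\begin{equation}\label{eq:S}
|\partial_xS_j(g)|\le2\,,\qquad
\partial_x^2S_j(g)\le\frac4{\theta_j}\,,\qquad
\ip{\nabla S_j(g),g}\ge S_j(g)\ge2\norm g_\cL-\theta_j\Lambda\,.
\end{equation}
Let $(g_1,\dots,g_J)\in(\R^d)^J$ minimise
\[
\Theta(g_1,\dots,g_J)=U\Big(\sum_{j=1}^Jg_j\Big)+\sum_{j=1}^J\big(S_j(g_j)+R(g_j)\big)\,.
\]
A minimiser exists because $U$ is Lipschitz, $S_j\ge0$ and $R$ grows exponentially in every direction.

\medskip\noindent\emph{Step 1: First-order conditions.}
Write $t_{jx}=\lambda g_{jx}/\mu_x$.
The function $U$ is $1$-Lipschitz in each coordinate.
Varying $g_{jx}$ alone and using Eq.~\eqref{eq:S} therefore shows that $|\partial_xR(g_j)|\le3$, which means that $|\sinh t_{jx}|\le12k^2$.
Hence $\exp|t_{jx}|\le24k^2+1<(2k)^4$, and so $|g_j|<\mu/J$.

Next replace $g_j$ by $(1-s)g_j$ and let $s$ decrease to zero.
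Minimality and the Lipschitz property give $\ip{\nabla S_j(g_j)+\nabla R(g_j),g_j}\le\norm{g_j}_\cL$.
By Eq.~\eqref{eq:S},
\begin{equation}\label{eq:first}
\norm{g_j}_\cL+\frac1{4k^2\lambda}\sum_x\mu_xt_{jx}\sinh t_{jx}\le\theta_j\Lambda\,,
\end{equation}
where all terms on the left are non-negative.
Consequently $\bar g=\sum_jg_j$ satisfies $|\bar g|<\mu$ and $\norm{\bar g}_\cL\le\theta\Lambda<\gamma$.

Let $B_j=\nabla^2S_j(g_j)$, $D_j=\nabla^2R(g_j)$ and $M_j=B_j+D_j$.
The matrix $D_j$ is diagonal with positive entries $\lambda\cosh(t_{jx})/(4k^2\mu_x)$, so $M_j$ is invertible.
Considering $|t|\le\Lambda$ and $|t|>\Lambda$ separately shows that $\cosh t\le2k+2t\sinh(t)/\Lambda$.
By Eq.~\eqref{eq:first} there are therefore numbers $b_{jx}\ge0$ with
\begin{equation}\label{eq:D}
\mu_x^2(D_j)_{xx}\le\frac{\lambda\mu_x}{2k}+b_{jx}
\qquad\text{and}\qquad
\sum_xb_{jx}\le2\lambda^2\theta_j\,.
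\end{equation}

\medskip\noindent\emph{Step 2: Second-order conditions.}
The tuples whose sum lies in $\cN$ form a null set.
By Lemma~\ref{lem:jensen}, the minimiser is a limit of tuples outside this set at which $\nabla^2\Theta\succeq-o(1)I$.
Along a subsequence, $-\nabla^2U$ takes a constant value $H$ at the sums of these tuples.
Let $g$ be one of these sums, close enough to $\bar g$ that $|g|<\mu$ and $\norm g_\cL\le\gamma$.
Then $g\notin\cN$ and $H=-\nabla^2U(g)$.
Passing to the limit along the subsequence gives
\begin{equation}\label{eq:second}
\Big(\sum_jf_j\Big)^{\!\top}H\Big(\sum_jf_j\Big)\le\sum_jf_j^\top M_jf_j
\qquad\text{for all }f_1,\dots,f_J\in\R^d\,.
\end{equation}
In particular $H\preceq M_j$ for every $j$.

Let $(v_i,\psi_i)$ be as in the statement and put $f_{ij}=M_j^{-1}v_i$ and $u_{ij}=B_jf_{ij}$, so that
\begin{equation}\label{eq:split}
v_i=D_jf_{ij}+u_{ij}\qquad\text{for every }j\in[J]\,.
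\end{equation}
Since $v_iv_i^\top\preceq H$, Eq.~\eqref{eq:second} with $f_j=f_{ij}$ shows that $s=\sum_jv_i^\top M_j^{-1}v_i$ satisfies $s^2\le s$.
Thus
\begin{equation}\label{eq:f}
\sum_jf_{ij}^\top D_jf_{ij}\le\sum_jf_{ij}^\top M_jf_{ij}=s\le1\,.
\end{equation}
Also, $\sum_iv_iv_i^\top\preceq M_j$ and $0\preceq B_j\preceq M_j$ imply that
$\sum_iu_{ij}u_{ij}^\top\preceq B_jM_j^{-1}B_j\preceq B_j$.
Comparing diagonal entries and using Eq.~\eqref{eq:S},
\begin{equation}\label{eq:u}
\sum_iu_{ijx}^2\le\frac{4\cdot2^j}\theta\qquad\text{for all }j\text{ and }x\,.
\end{equation}

\medskip\noindent\emph{Step 3: Assigning coordinates to components.}
Let $n_i=\norm{\psi_i}_1$ and $E^2=\sum_in_i^2$, and order the pairs so that $n_1\ge n_2\ge\cdots$.
Define
\[
\alpha_{ix}=|\psi_{ix}|/\mu_x\in[0,1]\qquad\text{and}\qquad
N_{ix}=\sum_{i'\le i}\alpha_{i'x}\le k\le2^J\,.
\]
Let $j(i,x)$ be the smallest $j\in[J]$ with $N_{ix}\le2^j$.
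We claim that for every $x$,
\begin{equation}\label{eq:levels}
\sum_{i:j(i,x)=j}\alpha_{ix}\le2^j\quad(j\in[J])
\qquad\text{and}\qquad
\sum_{j=1}^J2^j\max_{i:j(i,x)=j}n_i\alpha_{ix}\le6\sum_in_i\alpha_{ix}\,,
\end{equation}
where an empty maximum is zero.
The first inequality is immediate from the definition.
For the second, let $\zeta:(0,\infty)\to[0,\infty)$ equal $n_i$ on $(N_{i-1,x},N_{ix}]$ and vanish beyond these intervals.
This function is non-increasing and $\int\zeta=\sum_in_i\alpha_{ix}$.
The term $j=1$ is at most $2\int\zeta$.
If $j(i,x)=j\ge2$, then $N_{ix}>2^{j-1}$, and so
\[
2^jn_i\alpha_{ix}\le2^j\zeta(2^{j-1})\le4\int_{2^{j-2}}^{2^{j-1}}\zeta\,.
\]
Summing over $j$ proves the claim.

\medskip\noindent\emph{Step 4: Combining the estimates.}
Let $\psi^j_i$ agree with $\psi_i$ on the coordinates $x$ with $j(i,x)=j$ and be zero elsewhere.
By Eq.~\eqref{eq:split}, $\ip{v_i,\psi_i}=X_i+Y_i$, where
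\[
X_i=\sum_j\ip{\psi_i^j,D_jf_{ij}}\qquad\text{and}\qquad Y_i=\sum_j\ip{\psi_i^j,u_{ij}}\,.
\]
Cauchy--Schwarz and Eq.~\eqref{eq:f} give $X_i^2\le\sum_j\ip{\psi_i^j,D_j\psi_i^j}$.
Using $\alpha_{ix}^2\le\alpha_{ix}$ and Eqs.~\eqref{eq:D} and \eqref{eq:levels},
\[
\sum_iX_i^2\le\frac\lambda{2k}\sum_in_i+\sum_j2^j\sum_xb_{jx}
\le\frac{\lambda E}2+2J\lambda^2\theta\,.
\]
Cauchy--Schwarz also gives $Y_i^2\le n_i\sum_x\mu_x\alpha_{ix}u_{i,j(i,x),x}^2$.
By Eqs.~\eqref{eq:u} and \eqref{eq:levels},
\[
\sum_iY_i^2\le\frac4\theta\sum_x\mu_x\sum_j2^j\max_{i:j(i,x)=j}n_i\alpha_{ix}
\le\frac{24}\theta\sum_in_i\sum_x\mu_x\alpha_{ix}=\frac{24E^2}\theta\,.
\]
Finally, $\lambda E\le\lambda^2\theta+E^2/\theta$, so
\[
\sum_i\ip{v_i,\psi_i}^2\le2\sum_i(X_i^2+Y_i^2)
\le5J\lambda^2\theta+\frac{49E^2}\theta
=\gamma+\frac{245J\lambda^2E^2}\gamma\,.
\]
The lemma follows because $J\lambda^2=16J^3\Lambda^2\le128\Lambda^5$.
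\end{proof}

\section{Technical lemmas}

The three lemmas below are direct consequences of published results.

\begin{lemma}\label{lem:jensen}
Let $\Theta:\R^N\to\R$ be the sum of a concave function and a smooth function, and suppose it is twice differentiable outside a null set $Z$.
If $u$ minimises $\Theta$, then there are points $u_i\notin Z$ with $u_i\to u$ and $\nabla^2\Theta(u_i)\succeq-o(1)I$.
\end{lemma}

\begin{proof}
Jensen's lemma \citep[Lemma~A.3]{CIL92} states the following.
If $f$ is semiconvex near a strict local maximiser $u$ and $r>0$, then the set of points within distance $r$ of $u$ that locally maximise $f+\ip{z,\cdot}$ for some $\norm z_2\le r$ has positive measure.
Apply this to $f=-\Theta-\norm{\cdot-u}_2^4$ with $r=1/i$, and choose such a point $u_i\notin Z$.
Then $\nabla^2f(u_i)\preceq0$, and the Hessian of the quartic term at $u_i$ tends to zero.
\end{proof}

\begin{lemma}\label{lem:bss}
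If $H=\sum_{i=1}^Nv_iv_i^\top$ with $v_i\in\R^d$, then there are weights $s_i\ge0$, at most $4d$ of them non-zero, such that $H/9\preceq\sum_is_iv_iv_i^\top\preceq H$.
\end{lemma}

\begin{proof}
For $H=I$ this is Theorem~3.1 of \citet{BSS12} with sparsity parameter $4$, after dividing the weights by $9$.
In general, apply that case to the vectors $H^{-1/2}v_i$ in the range of $H$.
\end{proof}

\begin{lemma}\label{lem:design}
For any positive weights $\omega_1,\dots,\omega_k$ there is a $\pi\in\cP$ such that Eq.~\eqref{eq:design} holds for all $\phi\in\R^d$ and all sets $\cA$ of at most $8d$ actions.
\end{lemma}

\begin{proof}
If $k\le d^2$, take $\pi$ to be uniform.
Otherwise, for each action $a$ and function $s:\Sigma\to\{-1,1\}$, let $v_{a,s}\in\R^d$ have coordinates $\sqrt{\omega_a}\,s(\Phi_{ax})$.
Then $\omega_a\delta_a(\phi)^2=\max_s\ip{v_{a,s},\phi}^2$.
By the theorem of \citet{KW60}, applied in the span of these vectors, there is a distribution $\xi$ on the pairs $(a,s)$ such that
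\[
\ip{v_{a,s},\phi}^2\le d\sum_{b,s'}\xi_{b,s'}\ip{v_{b,s'},\phi}^2
\qquad\text{for all }a,\ s\text{ and }\phi\,.
\]
Let $\pi$ be the marginal of $\xi$ on the actions.
Then $\omega_a\delta_a(\phi)^2\le d\sum_b\pi_b\omega_b\delta_b(\phi)^2$ for every $a$.
Summing over $a\in\cA$ gives the result.
\end{proof}

\end{document}
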